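# On the Asymptotic Normality of Best Basis Criteria

Claude

*Autonomous unpublished manuscript*

**Abstract**

A best basis search compares the additive cost of a node in a wavelet packet tree with that of its descendants. Krim and Pesquet found the normal limit law of the difference for compactly supported wavelet packets and Gaussian white noise. We give a short, self-contained proof of their theorem, for any fixed cost of finite variance whose limiting variance is nondegenerate. Normality follows from the orthonormality of the two families being compared, with no use of stationarity or finite-range dependence. We also rederive their explicit variance formulas, that of the entropy criterion by a first-order recurrence.

## 1 Introduction

The algorithm of Coifman and Wickerhauser [CW1] selects a wavelet packet basis by comparing costs along a tree. To decide whether a comparison is significant, one needs its distribution under pure noise. The main result of Krim and Pesquet [KP1, Propositions 4.2 and 4.4] is that this distribution is asymptotically normal, with a variance expressed through the filter coefficients. Their Corollary 4.3 evaluates the variance for three usual costs.

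Their proof, the only one we know of, is written out for a single split. It regroups the terms into a stationary sequence with finite-range dependence and quotes a limit theorem from [Ib1]. The classical elementary way to supply that theorem is to cut the sum into long and short blocks, discard the short ones, and apply the central limit theorem to the long ones [HR1, Di1].

We use a different feature of the problem. Each of the two costs is computed from an orthonormal family, hence through a matrix of norm one. After one integration by parts, this gives normality directly. No regrouping or blocking is needed, no central limit theorem is quoted, and all partitions are treated at once. The filters enter only in the value of the variance.

The tools are not new. Proving normality through an identity $\mathrm E\{F\psi(F)\}=\mathrm E\{T\psi'(F)\}$ and a bound on $\nabla T$ is Chatterjee's version of Stein's method [Ch1], and the smooth case of our Proposition 3.1 could be deduced from his Theorem 2.2. The method was applied to stationary Gaussian processes in [NPR, NZ1], and our choice of $T$ is that of [NZ1]. The differential equation for the characteristic function follows [Ti1, NO1], the rotation argument is due to Maurey and Pisier [Pi1], and approximation of the cost in $L^2$ is standard [BM1]. Our contribution is to observe that, for best basis criteria, orthonormality makes the required estimates immediate, so that the whole argument can be written out in a page.

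Section 2 fixes the notation. Section 3 proves the limit theorem and states the variance formulas, and Section 4 concludes. The appendices contain the calculations for the three particular costs and are not needed for the limit theorem.

## 2 Preliminaries and Formulation

### 2.1 Wavelet Packets

Let $L$ be even and let $(h_k)$ be a real filter supported in $-L/2<k\le L/2$, with

$$\sum_l h_lh_{l-2k}=\delta_k,\qquad \sum_l h_l=\sqrt2,\qquad g_k=(-1)^kh_{1-k}. \tag{1}$$

The associated wavelet packet functions $w_{j,m}^k(t)=2^{-j/2}W_m(2^{-j}t-k)$ satisfy

$$w_{j+1,2m}^k=\sum_l h_{l-2k}\,w_{j,m}^l,\qquad w_{j+1,2m+1}^k=\sum_l g_{l-2k}\,w_{j,m}^l. \tag{2}$$

The node $(j,m)$ is identified with the interval $I_{j,m}=[2^{-j}m,2^{-j}(m+1))$. The functions attached to any collection of disjoint such intervals form an orthonormal family [CW1].

Consider a parent node $(j,m)$ and a finite partition $\mathcal P$ of $I_{j,m}$ into such intervals. We call its elements $\lambda=(j',m')$ leaves. The depth of $\lambda$ is $d_\lambda=j'-j$, and $J$ denotes the largest $j'$. Iterating (2) gives

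$$w_\lambda^k=\sum_l a^\lambda_{l-2^{d_\lambda}k}\,w_{j,m}^l, \tag{3}$$

where $a^\lambda_l$ is the iterated filter written $h^l_{j'-j,\,m'-2^{j'-j}m}$ in [KP1]. It vanishes for $|l|>(2^{d_\lambda}-1)L/2$. Since $w_\lambda^0$ has norm one and $\mathcal P$ is a partition,

$$\sum_l (a_l^\lambda)^2=1,\qquad \sum_{\lambda\in\mathcal P}2^{-d_\lambda}=1. \tag{4}$$

### 2.2 Noise Model

Let $\mathcal C_{j,m}^k$ be the coefficient along $w_{j,m}^k$ of a centered Gaussian white noise with power spectral density $\sigma^2>0$. Any finitely many of the functions $w$ span a Euclidean space $\mathbb R^D$. Their coefficients are then $\sigma\,w\cdot Z$, where $Z$ is standard Gaussian in $\mathbb R^D$.

Throughout, $X$ is an $\mathrm N(0,1)$ variable, $\gamma$ is its density, and $\|\cdot\|$ is the norm of $L^2(\gamma)$.

### 2.3 Additive Criteria

Fix a measurable cost $\mathcal I$ such that $f(x)=\mathcal I(\sigma x)$ belongs to $L^2(\gamma)$. This is the condition for

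$$\rho(r)=\mathrm{Cov}\{f(X),f(Y)\},\qquad -1\le r\le1,$$

to be defined, where $X,Y$ are standard and jointly Gaussian with correlation $r$. The function $\rho$ is written $\rho(\sigma,\cdot)$ in [KP1]. Note that $\rho(0)=0$.

The usual costs are the entropy criterion $a^2\log a^2$, the $L^{2p}$ criterion $a^{2p}$ with an integer $p\ge2$, and the denoising criterion $-\min(a^2/\sigma^2,\chi^2)$ with a fixed threshold $\chi>0$.

Let the data length $K$ be a multiple of $2^J$, as is implicit in [KP1], and put $N=K2^{-j}$. The statistic of interest is

$$\Delta\mathcal I=A-B,\qquad A=\sum_{0\le l<N}\mathcal I(\mathcal C_{j,m}^l),\qquad B=\sum_{\lambda\in\mathcal P}\ \sum_{0\le k<N2^{-d_\lambda}}\mathcal I(\mathcal C_\lambda^k). \tag{5}$$

By (4), each of $A$ and $B$ is a sum over an orthonormal family of exactly $N$ functions. For a fixed node and partition the divisibility of $K$ is immaterial, since rounding $K$ changes only a bounded number of terms.

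## 3 Statistical Properties of the Cost Difference

### 3.1 Two Orthonormal Families

We first prove normality in a setting with no wavelet structure.

**Proposition 3.1** *Fix $f\in L^2(\gamma)$. Let $(u_n)_{1\le n\le N}$ and $(v_n)_{1\le n\le N}$ be two orthonormal families in $\mathbb R^D$, let $Z$ be standard Gaussian in $\mathbb R^D$, and put*

$$F=\frac1{\sqrt N}\sum_{n=1}^N\big(f(u_n\cdot Z)-f(v_n\cdot Z)\big),\qquad \tau^2=\mathrm E\{F^2\}.$$

*Then*

$$\mathrm E\{e^{itF}\}-e^{-\tau^2t^2/2}\longrightarrow0\qquad(N\to\infty), \tag{6}$$

*uniformly in $D$, in the two families, and in $t$ on bounded sets.*

*Proof.* The two sums forming $F$ have the same mean, and each has i.i.d. terms. Hence $\tau\le2\|f\|$. Since $F$ is linear in $f$, replacing $f$ by $\tilde f$ changes each term of (6) by at most $2|t|\,\|f-\tilde f\|$. Adding a constant to $f$ does not change $F$. By density, we may therefore assume that $f\in C_c^\infty(\mathbb R)$ and $\int f\gamma=0$. (The small mean of an approximant is removed by subtracting a multiple of a fixed bump function.)

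The function $f_1(x)=\gamma(x)^{-1}\int_x^\infty f\gamma$ then also belongs to $C_c^\infty(\mathbb R)$, and $f\gamma=-(f_1\gamma)'$. View $F$ as a bounded smooth function of $Z$. Integration by parts along a unit vector $e$ gives, for smooth $\psi$,

$$\mathrm E\{f(e\cdot Z)\,\psi(F)\}=\mathrm E\{f_1(e\cdot Z)\,(e\cdot\nabla F)\,\psi'(F)\}. \tag{7}$$

Let $U$ and $V$ be the matrices with rows $u_n$ and $v_n$. For a scalar function $\eta$, applied coordinatewise, set

$$\Phi_\eta(z)=N^{-1/2}\big(U^{\mathsf T}\eta(Uz)-V^{\mathsf T}\eta(Vz)\big).$$

Then $\nabla F=\Phi_{f'}$. Summing (7) over $e=u_n$ and subtracting the sum over $e=v_n$, we obtain

$$\mathrm E\{F\psi(F)\}=\mathrm E\{T(Z)\,\psi'(F)\},\qquad T=\Phi_{f_1}\cdot\Phi_{f'}. \tag{8}$$

The choice $\psi(x)=x$ shows that $\mathrm E\{T(Z)\}=\tau^2$.

We next show that $T(Z)$ is nearly constant. Since $U$ and $V$ have operator norm one, $\Phi_\eta$ is bounded by $2\|\eta\|_\infty$ and has Lipschitz constant at most $2\|\eta'\|_\infty/\sqrt N$. Thus $|\nabla T|\le C/\sqrt N$, with $C$ depending only on $f$. Let $Z'$ be an independent copy of $Z$ and put $Z_\theta=Z\sin\theta+Z'\cos\theta$. Its derivative $\dot Z_\theta$ is standard Gaussian and independent of $Z_\theta$, so

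$$\mathrm E|T(Z)-\tau^2|\le\mathrm E|T(Z)-T(Z')|\le\int_0^{\pi/2}\mathrm E|\nabla T(Z_\theta)\cdot\dot Z_\theta|\,d\theta\le\frac{2C}{\sqrt N}. \tag{9}$$

Finally, let $\varphi(t)=\mathrm E\{e^{itF}\}$. Taking $\psi(x)=e^{itx}$ in (8) and using (9) gives

$$|\varphi'(t)+\tau^2t\,\varphi(t)|\le 2C|t|/\sqrt N.$$

Integrating the derivative of $e^{\tau^2s^2/2}\varphi(s)$ from $0$ to $t$ yields $|\varphi(t)-e^{-\tau^2t^2/2}|\le Ct^2/\sqrt N$. □

### 3.2 Wavelet Packet Criteria

To obtain the theorem of Krim and Pesquet, it remains to identify $\tau^2$.

**Proposition 3.2** *In the setting of Section 2, put*

$$\Delta\epsilon^2=2\rho(1)-2\sum_{\lambda\in\mathcal P}2^{-d_\lambda}\sum_l\rho(a_l^\lambda). \tag{10}$$

*Then $\Delta\mathcal I$ is centered and*

$$\big|N^{-1}\mathrm{Var}\{\Delta\mathcal I\}-\Delta\epsilon^2\big|\le2\rho(1)\sqrt{\frac{L}{K2^{-J}}}. \tag{11}$$

*For a fixed node and partition with $\Delta\epsilon>0$,*

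$$\frac{\Delta\mathcal I}{\sqrt K\,2^{-j/2}\,\Delta\epsilon}\longrightarrow\mathrm N(0,1)\quad\text{in law, as }K2^{-J}\to\infty. \tag{12}$$

*The same holds if the node and partition vary with $K$, provided $\Delta\epsilon$ stays bounded away from zero.*

*Proof.* The sums $A$ and $B$ have the same mean, and each has variance $N\rho(1)$. Let $M=2^{J-j}L/2$, and let $A'$ be the sum of the $2M$ further parent terms $\mathcal I(\mathcal C_{j,m}^l)$ with $-M\le l<0$ or $N\le l<N+M$.

By (3), $A+A'$ includes every parent coefficient correlated with a coefficient in $B$. Each term of $B$ from the leaf $\lambda$ therefore has covariance $\sum_l\rho(a_l^\lambda)$ with $A+A'$. There are $N2^{-d_\lambda}$ such terms, so

$$\mathrm{Var}\{A-B\}=N\Delta\epsilon^2+2\,\mathrm{Cov}\{A',B\}.$$

By the Cauchy–Schwarz inequality, $|\mathrm{Cov}\{A',B\}|\le\rho(1)\sqrt{2MN}$, which proves (11).

Proposition 3.1 applies to $F=\Delta\mathcal I/\sqrt N$, and $\tau/\Delta\epsilon\to1$ by (11). Evaluating (6) at $t/\Delta\epsilon$ shows that the characteristic function of $F/\Delta\epsilon$ tends to $e^{-t^2/2}$. Lévy's continuity theorem gives (12). □

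Equations (10) and (12) are Proposition 4.4 of [KP1]. For a single split, the two leaves have depth one and filters $h$ and $g$, so that

$$\Delta\epsilon^2=2\rho(1)-\sum_k\big(\rho(h_k)+\rho(g_k)\big).$$

This is their Proposition 4.2. The condition $\Delta\epsilon>0$ is implicit in both statements, which divide by $\Delta\epsilon$. If $\Delta\epsilon=0$, then (11) shows that $\Delta\mathcal I/\sqrt N\to0$ in mean square.

### 3.3 Explicit Variances

Define the Hermite polynomials by $H_q\gamma=(-1)^q\gamma^{(q)}$, and put $\alpha_q=\mathrm E\{f(X)H_q(X)\}$.

**Corollary 3.3** *If $\mathcal I$ is even, then $\rho''(0)$ exists and*

$$\bar\rho(r):=\rho(r)-\tfrac12\rho''(0)\,r^2=\sum_{k\ge2}\frac{\alpha_{2k}^2}{(2k)!}\,r^{2k}. \tag{13}$$

*One may replace $\rho$ by $\bar\rho$ in (10). In particular, $\Delta\epsilon^2=2\big(\bar\rho(1)-\sum_k\bar\rho(h_k)\big)$ for a single split. The three usual costs give:*

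- *entropy criterion,*

$$\bar\rho(r)=\sigma^4\sum_{k\ge2}\frac{4^k\,(k-2)!^2}{(2k)!}\,r^{2k}; \tag{14}$$

- *$L^{2p}$ criterion,*

$$\bar\rho(r)=\sigma^{4p}\,(2p)!^2\sum_{k=2}^p\frac{r^{2k}}{4^{p-k}\,(2k)!\,(p-k)!^2}; \tag{15}$$

- *denoising criterion,*

$$\bar\rho(r)=16\,\gamma(\chi)^2\sum_{k\ge2}\frac{\big(\chi H_{2k-2}(\chi)+H_{2k-3}(\chi)\big)^2}{(2k)!}\,r^{2k}. \tag{16}$$

*Proof.* The $H_q$ form an orthogonal basis of $L^2(\gamma)$, with generating function $e^{sx-s^2/2}$. Comparing coefficients in $\mathrm E\{e^{sX-s^2/2}e^{tY-t^2/2}\}=e^{rst}$ gives $\mathrm E\{H_q(X)H_{q'}(Y)\}=q!\,r^q\delta_{q-q'}$. This yields Mehler's classical expansion

$$\rho(r)=\sum_{q\ge1}\frac{\alpha_q^2}{q!}\,r^q,\qquad |r|\le1.$$

For even $f$ the odd coefficients vanish, whence (13). By (4), a multiple of $r^2$ contributes nothing to (10). The formula for a single split follows from $|g_k|=|h_{1-k}|$. The coefficients $\alpha_{2k}$ are computed in Appendix A. □

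Equation (15) is Eq. (49) of [KP1], and Appendix B identifies (14) with their Eq. (47). With $H_q(x)=2^{-q/2}Q_q(x/\sqrt2)$, Eq. (16) becomes their Eq. (50), except that $(2k)!$ replaces the $k!$ printed there. That is a misprint, as their Eqs. (83) and (90) confirm.

The nondegeneracy condition is automatic for these three costs.

**Corollary 3.4** *If $\mathcal I$ is even and $\mathcal P$ has at least two leaves, then $\Delta\epsilon^2\ge2\bar\rho(1)/L$. For the three usual costs, (12) therefore holds along every sequence of such partitions with $K2^{-J}\to\infty$.*

*Proof.* By (1), the sums $\sum_kh_{2k}$ and $\sum_kh_{2k+1}$ add up to $\sqrt2$ and their squares add up to $1$. Both thus equal $1/\sqrt2$. Each parity class has $L/2$ taps, so its energy is at least $1/L$, and hence at most $1-1/L$. The same bounds hold for $g$.

Each $w_\lambda^0$ is a unit-norm combination of the functions of one child of $(j,m)$. By (2) and the Cauchy–Schwarz inequality, $(a_l^\lambda)^2\le1-1/L$. Since $\bar\rho(r)\le r^4\bar\rho(1)$, Eq. (4) gives $\sum_l\bar\rho(a_l^\lambda)\le(1-1/L)\bar\rho(1)$. Substitution in (10), with $\bar\rho$ in place of $\rho$, proves the bound. Finally, $\bar\rho(1)>0$ unless $f$ is almost everywhere a polynomial of degree at most two. □

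## 4 Conclusion

Under Gaussian white noise, the normal approximation for a best basis criterion of finite variance rests only on the orthonormality of the two families compared. Compact support and the tree structure serve only to evaluate and bound the variance. Proposition 3.1 therefore applies unchanged to local cosine bases and to periodized wavelet packets, with the exact variance $\tau^2=2\rho(1)-\frac2N\sum_{n,n'}\rho(u_n\cdot v_{n'})$.

## Appendices

## A Hermite Coefficients of the Three Criteria

In each case $f$ is locally Lipschitz and $f'$ has polynomial growth. Since $H_{q+1}\gamma=-(H_q\gamma)'$, integration by parts gives $\mathrm E\{f'(X)H_q(X)\}=\alpha_{q+1}$.

*Entropy.* Here $xf'(x)=2f(x)+2\sigma^2x^2$. Multiply by $H_q$, take expectations, and use $xH_q=H_{q+1}+qH_{q-1}$:

$$\alpha_{q+2}+q\,\alpha_q=2\alpha_q+2\sigma^2\,\mathrm E\{X^2H_q(X)\}.$$

Hence $\alpha_4=4\sigma^2$, and $\alpha_{q+2}=(2-q)\alpha_q$ for $q\ge4$. Thus $\alpha_{2k}=\sigma^2(-2)^k(k-2)!$ for $k\ge2$, which is (14).

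The other two calculations are essentially those of [KP1, Appendix B], without Price's theorem or distributions.

*$L^{2p}$.* We have $\alpha_{2k}=\mathrm E\{f^{(2k)}(X)\}=\sigma^{2p}(2p)!/\big(2^{p-k}(p-k)!\big)$ for $k\le p$, and $\alpha_{2k}=0$ for $k>p$. This is (15).

*Denoising.* For $k\ge2$, one more integration by parts gives

$$\alpha_{2k}=-2\int_{-\chi}^{\chi}xH_{2k-1}(x)\gamma(x)\,dx=4\gamma(\chi)\big(\chi H_{2k-2}(\chi)+H_{2k-3}(\chi)\big),$$

which is (16).

## B Other Forms of the Entropy Formula

Differentiating (14) twice and comparing with the classical series

$$\arcsin^2r=\frac12\sum_{n\ge1}\frac{4^n(n-1)!^2}{(2n)!}\,r^{2n}$$

gives $\bar\rho''(r)=8\sigma^4\arcsin^2r$. This reflects the known identity $\mathrm{Cov}\{\log|X|,\log|Y|\}=\frac12\arcsin^2r$; see [OG1, Remark 4.5]. Integrating twice from $0$, we find

$$\bar\rho(r)=\sigma^4\Big((4r^2+2)\arcsin^2r+12r\sqrt{1-r^2}\,\arcsin r-14r^2\Big).$$

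To recover the form printed in [KP1], let $z=r^2<1$ and $\ell=\log(1-z)$. Write $(a)_k$ for the rising factorial, and put

$$G(s,t)=(2s-1)(2t-1)\sum_{k\ge0}\frac{(-s)_k(-t)_k}{(1/2)_k\,k!}\,z^k.$$

Euler's transformation ${}_2F_1(a,b;c;z)=(1-z)^{c-a-b}\,{}_2F_1(c-a,c-b;c;z)$ [AAR, Theorem 2.2.5] gives

$$(1-z)^{2-s-t}\,G(s,t)=4(1-z)^{5/2}\sum_{k\ge0}\frac{(s-\frac12)_{k+1}(t-\frac12)_{k+1}}{(1/2)_k\,k!}\,z^k. \tag{17}$$

Both series converge locally uniformly in $(s,t)\in\mathbb C^2$ and may be differentiated termwise. For $k\ge2$, the factor $(-s)_k$ vanishes at $s=1$ with derivative $(k-2)!$. Also $(1/2)_k\,k!=(2k)!/4^k$. At $s=t=1$ we therefore have

$$G=1+2z,\qquad \partial_sG=\partial_tG=2+6z,\qquad \partial_s\partial_tG=4+18z+\sigma^{-4}\bar\rho(r).$$

Applying $\partial_s\partial_t$ to (17) at this point, with $S_k=\sum_{l=0}^k(l+\frac12)^{-1}$, yields

$$\sigma^{-4}\bar\rho(r)=(1-z)^{5/2}\sum_{k\ge0}\frac{(2k+1)^2(2k)!}{4^k\,k!^2}\,S_k^2\,z^k+4(1+3z)\ell-(1+2z)\ell^2-4-18z.$$

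This is Eq. (47) of [KP1].
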